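\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ccc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\0}{\mathbf{0}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\bfseries A short proof of the inequality between the $b$-symbol
distance and the $b$-th generalized Hamming weight of a cyclic code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Zhu and Helleseth proved that the minimum $b$-symbol distance of a linear
cyclic code of dimension $k$ is at least its $b$-th generalized Hamming weight,
for $1\leq b\leq k$. In this paper, we prove their theorem in a few lines from
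the definitions: $b$ consecutive shifts of a nonzero codeword either are
linearly independent or span a code with full support. No weight formula,
analysis of zero runs or submatrix is needed. The same argument refines the
inequality, for cyclic and constacyclic codes, to a chain of inequalities
between generalized $b$-symbol weights.
\end{abstract}

\section{Introduction}

Generalized Hamming weights go back to Helleseth, Kl{\o}ve and Mykkeltveit
\cite{HKM}. They became a standard invariant of linear codes after Wei
\cite{Wei} showed in 1991 that they measure the information leaked on the
wire-tap channel of Type II. Bounds of Singleton type and of Griesmer type for
these weights can be found in \cite{Wei,HKY}.

The $b$-symbol metric models a storage device that reads overlapping windows
of $b$ symbols. Cassuto and Blaum \cite{CB} introduced it for $b=2$, and
Yaakobi, Bruck and Siegel \cite{YBS} extended it to all $b$. The latter authors
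also bounded the pair distance of a binary cyclic code by comparing a codeword
with its shift. Later work includes a Griesmer Bound and codes attaining it
\cite{LEGLO,Kurz}, the generalized $b$-symbol weights of Liu and Pan \cite{LP},
and a duality for these weights when $b=2$ \cite{CLP}.

Shi, Zhu and Helleseth \cite{SZH} connected the two subjects. Their main theorem
\cite[Theorem 17]{SZH} states that every $[n,k]$ cyclic code $C$ over $\F_q$
satisfies
\[
  d_b(C)\geq \dd_b(C)\qquad (1\leq b\leq k),
\]
where the left side is the minimum $b$-symbol distance and the right side is
the $b$-th generalized Hamming weight. Zhu and Shi \cite{ZS} applied it to the
Kasami codes. The only earlier proof known to us is the one in \cite{SZH}. It
expresses both sides through sums of Hamming weights, and then uses the zero
runs of a minimum weight codeword to show that a matrix of its shifts has rank
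$b$.

In this paper, we give a proof that needs neither step. We keep from \cite{SZH}
the subcode spanned by $b$ consecutive shifts of a codeword, and the observation
that its support size is the $b$-symbol weight. We also use the textbook
argument on cyclic (Krylov) subspaces, that the span of the iterates of a vector
stops growing at the first linear dependence \cite[Section 7.1]{HK}. This
stabilization is noted in \cite{SZH} after Theorem 7, and linear recursions are
used there in Theorem 23 for the case $b\geq k$. Our contribution is to notice
that stabilization forces full support, and that this alone finishes the proof
for every $b\leq k$.

Section 2 fixes the notation. Section 3 contains the proof, a comparison with
the earlier one, and the refinement to generalized $b$-symbol weights. Section 4
closes with an open problem.

\section{Preliminaries}

The following conventions are used everywhere.
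\begin{itemize}
  \item An $[n,k]$ code is a $k$-dimensional subspace of $\F_q^n$, and a subcode
        is a subspace of it. Coordinates are indexed by $\Z_n$.
  \item $\tau$ is the left shift,
        $\tau(x_0,x_1,\ldots,x_{n-1})=(x_1,\ldots,x_{n-1},x_0)$.
  \item A code $C$ is cyclic if $\tau C\subseteq C$. We do not assume
        $\gcd(n,q)=1$.
  \item $\langle\,\cdots\rangle$ denotes the linear span over $\F_q$.
\end{itemize}

\subsection{The $b$-symbol metric}
Let $1\leq b\leq n$, let $\x\in\F_q^n$, and let $C$ be a nonzero code.
\begin{itemize}
  \item $b$-symbol weight:
        $w_b(\x)=|\{i\in\Z_n:(x_i,x_{i+1},\ldots,x_{i+b-1})\neq\0\}|$.
  \item Minimum $b$-symbol distance:
        $d_b(C)=\min\{w_b(\ccc):\ccc\in C,\ \ccc\neq\0\}$.
\end{itemize}

\subsection{The $r$-th generalized Hamming metric}
Let $C$ be an $[n,k]$ code and $1\leq r\leq k$.
\begin{itemize}
  \item Support $\chi(D)$ of a subcode $D$: the set of positions at which some
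        vector of $D$ is nonzero. It suffices to test the vectors of a spanning
        set.
  \item $r$-th generalized Hamming weight: $\dd_r(C)$ is the minimum of
        $|\chi(D)|$ over all $r$-dimensional subcodes $D$ of $C$. In particular,
        $\dd_r(C)\leq n$.
\end{itemize}

\section{The inequality between the $b$-symbol distance and the $b$-th
generalized Hamming weight}

\subsection{Cyclic codes}

\begin{theorem}[{\cite[Theorem 17]{SZH}}]\label{main}
If $C$ is an $[n,k]$ cyclic code over $\F_q$ and $1\leq b\leq k$, then
$d_b(C)\geq\dd_b(C)$.
\end{theorem}

\begin{proof}
Let $\ccc\in C$ be nonzero, and put
$D=\langle\ccc,\tau\ccc,\ldots,\tau^{b-1}\ccc\rangle\subseteq C$. At position
$i$ these $b$ vectors have the entries $c_i,c_{i+1},\ldots,c_{i+b-1}$, so
$w_b(\ccc)=|\chi(D)|$.

If the $b$ vectors are independent, then $|\chi(D)|\geq\dd_b(C)$ by definition.

Otherwise one of them is a linear combination of the earlier ones. Applying
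powers of $\tau$ to this relation shows that each later shift is also a
combination of earlier ones, so $D$ contains all shifts of $\ccc$. These carry a
nonzero entry of $\ccc$ to every position, so $|\chi(D)|=n\geq\dd_b(C)$.
\end{proof}

\begin{remark}
The proof in \cite{SZH} passes through the following results, numbered as in
the arXiv version.
\begin{itemize}
  \item Theorem 7 writes $w_b(\ccc)$ as a normalized sum of Hamming weights over
        a multiset of $q^b$ vectors. Theorem 13, derived with a lemma from
        \cite{HKY}, gives a similar formula for $\dd_r(C)$. Lemma 14 compares the
        two sums and obtains $w_b(\ccc)\geq\dd_{\dim D}(C)$.
  \item Theorem 2 computes $w_b(\ccc)$ from the distribution of the zero runs of
        $\ccc$. When $w_b(\ccc)=d_b(C)<n$, Lemma 16 uses it to find a run of at
        least $b$ zeros, and gets $\dim D=b$ from an echelon submatrix located at
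        that run.
\end{itemize}
The first group of results is bypassed by working with supports directly. Even
after this shortcut, the earlier argument has to select a zero run, locate its
end and check the shape of a submatrix. The last paragraph of our proof replaces
these steps. It never examines where the zeros of $\ccc$ lie, and it uses only
that $\tau$ is linear and that its powers move any position to any other.

Lemma 16 of \cite{SZH}, which is used again in \cite{ZS}, comes out as a
by-product: by the same paragraph, $0<w_b(\ccc)<n$ implies $\dim D=b$.
\end{remark}

\begin{example}
(i) Both cases of the proof can occur among the minimum weight codewords of one
code. Let $C$ be the binary $[4,3]$ even weight code and $b=3$. Every nonzero
codeword has $3$-symbol weight $4$. The vectors $\ccc,\tau\ccc,\tau^2\ccc$ are
independent for $\ccc=(1100)$ and dependent for $\ccc=(1010)$.

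(ii) Equality can hold for all $b$: if $C=\F_q^n$, then $d_b(C)=\dd_b(C)=b$.

(iii) The inequality fails for general linear codes: if
$C=\langle(1000),(0111)\rangle$, then $d_2(C)=2$ and $\dd_2(C)=4$.
\end{example}

\subsection{Constacyclic codes and generalized $b$-symbol weights}

Running the same argument one shift at a time gives a finer statement. For
$\lambda\in\F_q\setminus\{0\}$, let
$\tau_\lambda(\x)=(x_1,\ldots,x_{n-1},\lambda x_0)$. A code $C$ is constacyclic
if $\tau_\lambda C\subseteq C$ for some such $\lambda$, and $\lambda=1$ gives
the cyclic codes. Following Liu and Pan \cite{LP}, for a subcode $D$ of an
$[n,k]$ code $C$, and for $1\leq b\leq n$ and $1\leq r\leq k$, define
\[
  w_b(D)=\Big|\bigcup_{j=0}^{b-1}\big(\chi(D)-j\big)\Big|,\qquad
  d_b^{\,r}(C)=\min\{w_b(D):D\subseteq C,\ \dim D=r\}.
\]
Thus $w_b(D)$ counts the windows of length $b$ on which some vector of $D$ is
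nonzero. We have $d_b^{\,1}(C)=d_b(C)$ and $d_1^{\,r}(C)=\dd_r(C)$.

\begin{theorem}\label{chain}
Let $C$ be an $[n,k]$ constacyclic code over $\F_q$. Then
$d_{s+1}^{\,r}(C)\geq d_s^{\,r+1}(C)$ for $1\leq r<k$ and $1\leq s<n$. In
particular, for $1\leq b\leq k$,
\begin{equation}\label{eqchain}
  d_b(C)=d_b^{\,1}(C)\geq d_{b-1}^{\,2}(C)\geq\cdots\geq d_1^{\,b}(C)=\dd_b(C).
\end{equation}
\end{theorem}

\begin{proof}
Choose $\lambda$ with $\tau_\lambda C\subseteq C$. Let $D$ be an $r$-dimensional
subcode, and put $E=D+\tau_\lambda D\subseteq C$. Since
$\chi(E)=\chi(D)\cup(\chi(D)-1)$, we have $w_{s+1}(D)=w_s(E)$.

If $E\neq D$, then $E$ contains a subcode of dimension $r+1$, so
$w_s(E)\geq d_s^{\,r+1}(C)$. If $E=D$, then the nonempty set $\chi(E)$ is closed
under $i\mapsto i-1$. Hence it equals $\Z_n$, and $w_s(E)=n\geq d_s^{\,r+1}(C)$.

This proves the first claim. Taking $s=b-r$ for $r=1,\ldots,b-1$ gives
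(\ref{eqchain}).
\end{proof}

\section{Conclusions and open problems}

For an $[n,k]$ cyclic code and $1\leq b\leq k$, the inequality
$d_b(C)\geq\dd_b(C)$ rests on one fact: the span of successive shifts of a
nonzero codeword gains a dimension at each step until it is itself cyclic, and
then its support is full (Theorem \ref{main}). Starting from a subcode in place
of a codeword gives the chain (\ref{eqchain}), also for constacyclic codes
(Theorem \ref{chain}).

The argument does not decide which cyclic codes satisfy $d_b(C)=\dd_b(C)$ for a
given $b$ with $1<b<k$. Zhu and Shi \cite{ZS} give a sufficient condition for
the Kasami codes. Equality requires all terms of (\ref{eqchain}) to coincide,
and it would be useful to recognize this from the generator polynomial.

\end{document}
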